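# Partial Proximal Minimization in Arbitrary Norms: Acceleration by Free Subspaces and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial proximal iteration minimizes a convex function of $n$ variables plus a proximal term that leaves an $m$-dimensional subspace free. We ask how many iterations this saves when the subspace can be chosen at will. Let the proximal term be the $\gamma$th power of a norm, and let $m\ge2$. Up to scaling and logarithmic factors, we show that $k\le n$ iterations reduce the cost error to $k^{1-\gamma}\min\{1,n/(k\sqrt m)\}^{\gamma}$ for every norm, and to $k^{1-\gamma}\min\{1,n/(km)\}^{\gamma/2}$ for every symmetric norm. For $10k\le m\le n/2$, both bounds are optimal among deterministic methods, in the worst case over the respective norms. Thus freeing a fixed fraction of the dimensions gives every symmetric norm the accelerated Euclidean rate, while for some other norms deterministic acceleration begins only after about $\sqrt n$ iterations. For convex feasibility problems we prove a corresponding $n/\sqrt m$ law, which also holds for randomized and parallel methods. All bounds count subproblems, not arithmetic operations.

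## 1. INTRODUCTION

Consider minimizing a closed proper convex function $f:\mathbb R^n\to(-\infty,\infty]$ by the iteration

$$x^{t+1}=x^t+w+v,\qquad (w,v)\in\arg\min_{w\in E_t,\ v\in\mathbb R^n}\Big\{f(x^t+w+v)+\frac1c\,\Phi(v)\Big\}.\tag{1}$$

Here $c>0$, $\Phi$ is a convex proximal term, and $E_t$ is a subspace of dimension at most $m$, which we call the *free subspace*. With $E_t=\{0\}$, this is the proximal algorithm in its quadratic [Roc76] or nonquadratic [KoB76] form. When $\Phi(v)=\sum_i\phi(v_i)$ and $E_t$ is spanned by coordinate vectors, it is the partial proximal algorithm of Bertsekas and Tseng [BeT94]; see also [Ha90].

Bertsekas and Tseng proved a descent property that does not depend on the partition of the variables. They related the algorithm to multiplier methods that keep some constraints explicit, and to parallel constraint distribution [FeM91]. They also suggested that convergence might be improved by changing the partition, or by selecting the explicit constraints well. Our purpose is to determine how large this improvement can be when arbitrary free subspaces are allowed.

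Suppose that $\Phi=\|\cdot\|^\gamma$ with $\gamma\ge1$, and that a minimizer lies within a known distance $R$ of $x^0$. Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates. Our main result (Prop. 3) is that, for $10k\le m\le n/2$, the least cost error that a deterministic method can guarantee after $k$ subproblems is

$$\frac{R^\gamma}{c\,k^{\gamma-1}}\min\Big\{1,\frac{n}{k\sqrt m}\Big\}^{\gamma}\quad\text{or}\quad\frac{R^\gamma}{c\,k^{\gamma-1}}\min\Big\{1,\frac{n}{km}\Big\}^{\gamma/2},\tag{2}$$

for the worst norm or the worst symmetric norm, respectively. These formulas omit constants depending on $\gamma$ and powers of $\log n$. The upper bounds hold for all $m\ge2$ and $k\le n$. They are attained by iteration (1) itself, without extrapolation.

Take, for example, $m=n/2$ and $k\le n/20$. For the term $\sum_i|v_i|^\gamma$ with $\gamma>2$, which belongs to the class of [BeT94], the optimal rate is $k^{1-3\gamma/2}$. No deterministic choice of coordinate partitions does better than $k^{-\gamma}$. For a squared norm, the optimal rate is $k^{-2}$ whenever the norm is symmetric, and $\min\{1/k,n/k^3\}$ for the worst norm. For the quadratic term there is no gain, beyond logarithmic factors, over Güler's accelerated algorithm [Gul92].

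The case $\gamma=1$ includes exact subspace minimization. Indeed, if $f$ has a Lipschitz constant less than $1/c$, then $v=0$ in (1), and $x^{t+1}$ minimizes $f$ over $x^t+E_t$.

First-order methods are known to slow down in non-Euclidean geometries, and they cannot be accelerated in the maximum norm [NeY83], [GuN15]. In the Euclidean case, Nemirovski obtained acceleration by minimizing over subspaces of small dimension [Nem82], [NaZ05], and our Prop. 1 builds on his argument. Lower bounds for subspaces of fixed dimension are reviewed in [KDG26], and approximation by random subspaces is analyzed in [LaP20]. We know of no earlier determination of the joint dependence on $k$, $m$, and $n$ for general norms.

The key observation is that (1) produces a subgradient orthogonal to $E_t$, so the algorithm controls where its subgradients lie. In Section 2 we use this to bound the complexity, for each norm, from both sides by values of a geometric game. In Section 3 we construct strategies for this game, and in Section 4 we prove their near optimality and derive (2). Section 5 treats randomized and parallel methods for feasibility problems. Section 6 gives the interpretation in terms of multiplier methods.

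## 2. A DESCENT PROPERTY AND A SUBSPACE GAME

Throughout, $n\ge2$, $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm. We assume that $\Phi$ is real-valued and convex, with $\Phi(0)=0$ and $\Phi(v)>0$ for $v\ne0$. This includes all the proximal terms of [BeT94]. We write

$$\omega(r)=\max_{\|v\|\le r}\Phi(v).$$

We assume that $f$ attains its minimum $f^*$ at some $x^*$ with $\|x^*-x^0\|\le R$, and that the subproblems in (1) have solutions. The latter holds if $f$ is polyhedral or has a compact set of minimizers.

A *call* at $(x,E)$ solves the subproblem with center $x$ and free subspace $E$. It returns $y=x+w+v$, the value $f(y)$, and a vector $g$ satisfying the optimality conditions

$$g\in\partial f(y),\qquad g\perp E,\qquad -cg\in\partial\Phi(v).\tag{3}$$

Such a $g$ exists by the subdifferential sum rule, since $\min_{w\in E}\Phi(\cdot-w)$ is real-valued. If several answers are correct, any of them may be returned.

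**Lemma 1:** A call at $(x,E)$ has the following properties.

(a) For all $r\ge0$, we have $f(x)-f(y)\ge r\|g\|_*-\omega(r)/c$. In particular, $f(y)\le f(x)$.

(b) If $x-x^0\in E$, then $f(y)-f^*\le\langle g,x^0-x^*\rangle$.

**Proof:** By (3), for every $v'$ we have $\Phi(v')\ge\Phi(v)-c\langle g,v'-v\rangle$. Therefore

$$\langle g,x-y\rangle=-\langle g,v\rangle\ge-\langle g,v'\rangle-\Phi(v')/c.$$

Since $f(x)-f(y)\ge\langle g,x-y\rangle$, maximizing over $\|v'\|\le r$ gives (a). Taking $v'=0$ gives $\langle g,y-x\rangle\le0$. Thus $f(y)-f^*\le\langle g,y-x^*\rangle\le\langle g,x-x^*\rangle$, and (b) follows from $g\perp x-x^0$. **Q.E.D.**

Consider now the following *$(m,k)$-game*. In each round $t=1,\dots,k$, a player names a subspace of dimension at most $m$. An opponent replies with a vector $u_t$ orthogonal to it, with $\|u_t\|_*\le1$. The payoff is

$$\min\big\{\|u\|_* : u\in\operatorname{conv}\{u_1,\dots,u_k\}\big\}=\max_{\|z\|\le1}\ \min_t\,\langle u_t,z\rangle,\tag{4}$$

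where the equality is the minimax theorem. Let $\delta(m,k)\le1$ be the infimum, over the player's strategies, of the worst payoff.

**Proposition 1:** Let $\delta>\delta(m-1,k)$, and set

$$\epsilon=\frac kc\,\omega\Big(\frac{4\delta R}{k}\Big),\qquad\Delta_0=\frac{\omega(R)}c.$$

There is a deterministic rule for choosing free subspaces of dimension at most $m$ such that (1) reaches a cost of at most $f^*+\epsilon$ within $1+2k\max\{0,\lceil\log_2(\Delta_0/\epsilon)\rceil\}$ iterations.

**Proof:** Take $E_0=\{0\}$. Comparison with $x^*$ gives $f(x^1)-f^*\le\Delta_0$. It suffices to show that an error bound $\Delta>\epsilon$ can be halved in $2k$ iterations.

Start a new $(m-1,k)$-game, using a strategy that guarantees a payoff of at most $\delta$. Let $G=\Delta/(2\delta R)$. At the current iterate $x$, let the free subspace be spanned by $x-x^0$ and the subspace named by the strategy. If $\|g\|_*\le G$, record $g/G$ as the opponent's reply. Otherwise, do not advance the game. In both cases move to the new iterate.

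In the second case, Lemma 1(a) with $r=4\delta R/k$ shows that the cost falls by more than $(2\Delta-\epsilon)/k>\Delta/k$. This can happen fewer than $k$ times, so the game ends within $2k$ iterations.

At that point, some convex combination $\bar g$ of the recorded subgradients has $\|\bar g\|_*\le G\delta$. Since the cost is nonincreasing, Lemma 1(b) bounds the current error by $\langle\bar g,x^0-x^*\rangle\le G\delta R=\Delta/2$. **Q.E.D.**

For the converse we allow any *deterministic method*. It may choose each center and each free subspace as a function of the earlier answers, and it may output any point. The proof uses a resisting oracle, as in [NeY83] and [GuN15]. For a symmetric norm we write $\varphi(s)=\|e_1+\dots+e_s\|$, where the $e_i$ are the coordinate vectors.

**Proposition 2:** Let $\Phi=\|\cdot\|^\gamma$ with $\gamma\ge1$. Consider a deterministic method that makes $k$ calls with free subspaces of dimension at most $m$. Suppose that either

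(a) $m\ge1$ and $0<\delta<\delta(m+k,k+1)$, or

(b) the norm is symmetric with $\varphi(1)=1$, the method uses only coordinate subspaces, $k<n-m$, and $\delta=1/\varphi(k+1)$.

Then there is a polyhedral $f$ satisfying our assumptions for which the output can have cost error at least

$$\frac{k+1}{c}\Big(\frac{\delta R}{4(k+1)}\Big)^{\gamma}.$$

If $\gamma=1$, this $f$ is Lipschitz with constant $1/(2c)$.

**Proof:** We may take $x^0=0$. Let $r=\delta R/(4(k+1))$ and $\mu=r^{\gamma-1}/(2c)$. Denote the calls by $(a^t,E_t)$, $t=1,\dots,k$. Denote the output by $a^{k+1}$, and set $E_{k+1}=\{0\}$. At step $t$ we choose $u_t$ with $\|u_t\|_*\le1$, and we answer the call using the $\mu$-Lipschitz function

$$f_t(x)=\mu\max\Big\{-\delta R,\ \max_{s\le t}\big(-\langle u_s,x\rangle-2sr\big)\Big\}.$$

Let $y^t=a^t+w+v$ be the answer. Comparing $(w,v)$ with $(w,0)$ gives $\|v\|^\gamma\le c\mu\|v\|$, so $\|v\|\le r$. We will arrange that $u_t\perp E_t$, that

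$$-\langle u_t,a^t\rangle\ge0,\qquad-\langle u_s,y^t\rangle\le-\langle u_t,a^t\rangle\quad\forall\,s>t,\tag{5}$$

and that some $z$ with $\|z\|\le1$ has $\langle u_t,z\rangle\ge\delta$ for all $t$.

Granting this, let $f=f_{k+1}$. At $y^t$, the $t$th affine piece is at least $-\langle u_t,a^t\rangle-(2t+1)r$. By (5), it strictly exceeds every later piece. Hence $f=f_t$ near $y^t$, and every answer is correct for $f$. The point $Rz$ minimizes $f$, with value $-\mu\delta R$, whereas $f(a^{k+1})\ge-2(k+1)r\mu=-\mu\delta R/2$. The error is thus at least $\mu\delta R/2=(k+1)r^\gamma/c$.

In case (a), let the player name $E_t+\operatorname{span}\{a^t,y^1,\dots,y^{t-1}\}$ in round $t$. This defines a strategy in the $(m+k,k+1)$-game, so some play against it has payoff at least $\delta$. All the inner products in (5) vanish, and (4) supplies $z$.

In case (b), let $j_t$ maximize $|a^t_j|$ over the indices that are neither free nor among $j_1,\dots,j_{t-1}$. Take $u_t=\pm e_{j_t}$ with $-\langle u_t,a^t\rangle=|a^t_{j_t}|$. The function $f_t$ depends only on the coordinates $j_1,\dots,j_t$, and zeroing a coordinate does not increase a symmetric norm. We may therefore choose the answer so that each other coordinate $y^t_j$ equals $0$ if $j$ is free, and $a^t_j$ otherwise. Then (5) holds, and we take $z=\delta\sum_tu_t$. **Q.E.D.**

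For $\Phi(v)=\sum_i|v_i|^\gamma$, part (b) gives the bound of order $k^{-\gamma}$ quoted in the introduction. For the maximum norm it gives order $k^{1-\gamma}$.

## 3. CHOICE OF THE FREE SUBSPACES

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let

$$W=(\mathbb E\|\xi\|^2)^{1/2},\qquad W_*=(\mathbb E\|\xi\|_*^2)^{1/2}.$$

We use two classical results on finite-dimensional normed spaces.

**Fact A** (Lewis, Figiel and Tomczak-Jaegermann, Pisier; see [Pis89, Chs. 2–3]): For every norm there is a linear change of variables after which $WW_*\le Cn\log n$.

**Fact B** (Milman, Pajor and Tomczak-Jaegermann; see [PaT86] and [Pis89, Ch. 5]): For every norm and every integer $1\le j\le n$, there is a subspace $F$ of dimension less than $j$ such that $|u|\le CWj^{-1/2}\|u\|_*$ for all $u\perp F$.

The value of the game is unchanged by a linear change of variables, so we may always arrange the inequality of Fact A.

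Our first strategy combines these facts with the Steiner point of a shrinking convex set. The estimate for the movement of this point is due to Bubeck et al. [BKL20]. Such movement bounds have also been used in first-order optimization [Mar26].

**Lemma 2:** For every norm, $1\le m\le n$, and $k\ge1$,

$$\delta(m,k)\le\frac{Cn\log n\,\sqrt{\log 2k}}{k\sqrt m}.$$

**Proof:** Arrange Fact A, and take $F$ from Fact B with $j=m$. Fix $\delta>0$, and define

$$K_t=\{z:\|z\|\le1,\ \langle u_s,z\rangle\ge\delta\ \ \forall\,s\le t\}.$$

If $K_t\ne\emptyset$, let $h_t$ be its support function, and let $z_t=\mathbb E[\xi\,h_t(\xi)]$ be its Steiner point. Gaussian integration by parts gives $z_t=\mathbb E\nabla h_t(\xi)\in K_t$. In round $t$ the player names $F+\operatorname{span}\{z_{t-1}\}$, or any subspace if $K_{t-1}$ is empty.

Suppose that the payoff is at least $\delta$. By (4), all the $K_t$ are nonempty, and $\langle u_t,z_t-z_{t-1}\rangle\ge\delta$ for each $t$. Moreover, $\|\cdot\|_*=h_0\ge h_1\ge\dots\ge h_k\ge-\|\cdot\|_*$. Hence

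$$k\delta\le\mathbb E\sum_t|\langle u_t,\xi\rangle|\,\big(h_{t-1}(\xi)-h_t(\xi)\big)\le2\,\mathbb E\Big[\|\xi\|_*\max_t|\langle u_t,\xi\rangle|\Big].$$

Each $\langle u_t,\xi\rangle$ is Gaussian with standard deviation $|u_t|\le CW/\sqrt m$. By the Cauchy–Schwarz inequality and the standard bound on Gaussian maxima, the right side is at most $CWW_*\sqrt{(\log2k)/m}$. Thus the strategy keeps the payoff below any $\delta$ that exceeds the stated bound. **Q.E.D.**

For symmetric norms we can do better. We impose Kashin-type conditions [Kas77] on blocks of coordinates of every size. These force each reply to be spread out at all scales.

**Lemma 3:** For every symmetric norm, $1\le m\le n$, and $k\ge1$,

$$\delta(m,k)\le C(\log n)^{7/2}\sqrt{\frac n{km}}.$$

**Proof:** Let $\ell=\lceil\log_2n\rceil+1$, and let $\mathcal S=\{1,2,4,\dots\}\cap[1,n]$. Write $u^{(r)}$ for the $r$th largest absolute value of a coordinate of $u$, and set $T_s(u)=\sum_{r\le s}u^{(r)}$. We have

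$$T_s(u)\le\varphi(s)\|u\|_*,\qquad\|u\|_*\le\sum_{s\in\mathcal S}\frac{T_s(u)}{\varphi(s)}.\tag{6}$$

The first inequality follows by testing $u$ against sign vectors with $s$ nonzero entries. For the second, note that $\|x\|\le1$ implies $x^{(r)}\le1/\varphi(s)$ for $s\le r<2s$.

*The fixed part of the subspace.* Split $\{1,\dots,n\}$ repeatedly into two nearly equal parts, until singletons are reached. The resulting tree has at most $\ell$ levels, and each node has at least a third of the elements of its parent. For each node $Q$, apply Fact B to the maximum norm on $\mathbb R^Q$, with $j=\lceil m|Q|/(n\ell)\rceil$. For this norm, $W\le C\sqrt\ell$. The sum $F$ of the resulting subspaces has dimension less than $m$, and every $u\perp F$ satisfies

$$\sqrt{|Q|}\;|u_Q|\le\lambda\|u_Q\|_1\quad\forall\,Q,\qquad\text{where }\lambda=C\ell\sqrt{n/m}.\tag{7}$$

Fix $u\perp F$ and $1\le r\le s\le n$. Let $J$ index the $r$ coordinates of $u$ that are largest in absolute value. Consider the maximal nodes $Q$ with $|Q\cap J|\ge(r/s)|Q|$. They are disjoint, they cover $J$, and their total size is at most $s$. Each also satisfies $|Q\cap J|\le3(r/s)|Q|$, either by maximality or because it is the root. By (7),

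$$\lambda T_s(u)\ge\sum_Q\sqrt{|Q|\,|Q\cap J|}\;u^{(r)}\ge\sum_Q|Q\cap J|\sqrt{\frac s{3r}}\;u^{(r)}=\sqrt{\frac{rs}3}\;u^{(r)}.$$

If also $\|u\|_*\le1$, then (6) and $\sum_{r\le s}1/r\le\ell$ give

$$\sum_{r\le s}(u^{(r)})^2\le s\,a_s^2,\qquad\text{where }a_s=\sqrt{3\ell}\,\lambda\,\varphi(s)/s.\tag{8}$$

In particular, $u^{(r)}\le a_s$ for $r>s$.

*The changing part.* Let $\psi_s$ be the even function with $\psi_s(0)=s/n$ and $\psi_s''(\tau)=\min\{1,(s/n)\cosh\tau\}$. It equals $(s/n)\cosh\tau$ until this quantity reaches 1, which happens at some $|\tau|\le\ell$. Therefore

$$\psi_s''(\tau+\tau')\le e\,\psi_s(\tau)\quad\text{if }|\tau'|\le1,\qquad\psi_s(\tau)\ge\tfrac12\max\{0,|\tau|-\ell\}^2.\tag{9}$$

Define

$$\Psi(S)=\sum_{s\in\mathcal S}\frac1s\sum_{i=1}^n\psi_s\Big(\frac{S_i}{a_s\sqrt k}\Big),$$

and note that $\Psi\ge\Psi(0)=|\mathcal S|$. In each round the player names $F+\operatorname{span}\{\nabla\Psi(S)\}$, where $S$ is the sum of the earlier replies.

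For the next reply $u$, the linear term in the Taylor expansion of $\Psi(S+u)$ vanishes. For each $s$, we bound the remainder on the $s$ largest coordinates of $u$ using (8) and $\psi_s''\le1$. On the other coordinates we use (9). This gives

$$\Psi(S+u)\le\Psi(S)+\frac{|\mathcal S|+e\Psi(S)}{2k}\le\Big(1+\frac2k\Big)\Psi(S).$$

The final sum $S$ therefore has $\Psi(S)\le8\ell$. By (9) and the Cauchy–Schwarz inequality,

$$T_s(S)\le a_s\sqrt k\,\big(s\ell+4s\sqrt\ell\big)\qquad\forall\,s\in\mathcal S.$$

Now (6) yields $\|S\|_*\le C\ell^{5/2}\lambda\sqrt k$, and the payoff is at most $\|S\|_*/k$. **Q.E.D.**

## 4. RATE OF CONVERGENCE

We now construct rules for the opponent. The first shows that no norm is much more favorable than the Euclidean one.

**Lemma 4:** Let $10k\le m\le n/2$.

(a) For every norm and $1\le h\le k+1$, the opponent can force a payoff of at least $1/(C\sqrt h\log n)$ in the $(m+k,h)$-game.

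(b) For the maximum norm, $\delta(m+k,k+1)\ge\min\{1,\sqrt{n/(km)}\}/(C\log n)$.

**Proof:** (a) Arrange Fact A, and take $F$ from Fact B with $j=\lceil n/10\rceil$. In each round, let $P$ be the projector onto the orthogonal complement of the span of $F$, the named subspace, and the earlier replies. Its rank is at least $0.3n$, so $\mathbb E|P\xi|^2\ge0.3n$. By Jensen's inequality, $\mathbb E\|P\xi\|_*^2\le W_*^2$. Hence the range of $P$ contains a vector $u_t$ with $\|u_t\|_*=1$ and $|u_t|\ge\sqrt{0.3n}/W_*$. The opponent replies with it.

The replies are orthogonal to each other and to $F$. Every convex combination $u$ of them therefore satisfies

$$\|u\|_*\ge\frac{\sqrt n}{CW}|u|\ge\frac{n}{CWW_*\sqrt h}\ge\frac1{C\sqrt h\log n}.$$

(b) Form $b=\lfloor n/(2m)\rfloor$ disjoint blocks of $2m$ coordinates. The opponent uses the blocks in succession, applying (a) within each for at most $h=\lceil(k+1)/b\rceil\le1+8km/n$ rounds. Here each named subspace is replaced by its projection on the current block. The dual norm is additive over the blocks, so the payoff is at least $1/(C\sqrt h\log n)$. **Q.E.D.**

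To match Lemma 2 we need a norm that remains unfavorable whatever subspaces are named. We build it from random vectors, in the spirit of the saturating constructions of Szarek and Tomczak-Jaegermann [SzT04]. Their constructions concern a single subspace or quotient, whereas ours must withstand a new subspace in each round.

**Lemma 5:** Let $n$ be sufficiently large, let $\log^3n\le D\le n$, and set $N=n^6$ and $\eta=7\sqrt{(\log n)/D}$. There are Euclidean unit vectors $v_1,\dots,v_N\in\mathbb R^D$ such that, for every orthogonal projector $P$ of rank at least $D/4$, all but at most $2n^3$ indices $j$ satisfy

$$|Pv_j|^2\ge\frac1{10},\qquad|\langle Pv_j,v_i\rangle|\le\eta\quad\forall\,i\ne j.\tag{10}$$

**Proof:** Draw the $v_j$ independently and uniformly from the sphere. Fix $P$, and let $a=6\sqrt{(\log n)/D}$. The standard concentration bounds on the sphere give, for $i\ne j$,

$$\Pr\big(|\langle Pv_j,v_i\rangle|>a\mid v_i\big)\le2e^{-Da^2/2}=2n^{-18},\qquad\Pr\big(|Pv_j|^2<1/8\big)\le e^{-D/C}\le n^{-12}.$$

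Let $A_j$ be the event that $|Pv_j|^2<1/8$, or that $|\langle Pv_j,v_i\rangle|>a$ for some $i<j$. Given $v_1,\dots,v_{j-1}$, it has probability at most $3n^{-12}$. Hence the probability that at least $n^3$ of the $A_j$ occur is at most $(3Nn^{-12})^{n^3}\le n^{-n^3}$. Exposing the vectors in reverse order gives the same bound for the events defined with $i>j$.

The projectors of rank at least $D/4$ have a $1/n$-net, in operator norm, of size at most $(3n)^{n^2}$. Since $2(3n)^{n^2}n^{-n^3}<1$, there is a choice of vectors for which every projector in the net has at most $2n^3$ exceptional indices. Passing to an arbitrary $P$ changes each $\langle Pv_j,v_i\rangle$, including the case $i=j$, by at most $1/n$. This gives (10). **Q.E.D.**

**Lemma 6:** Let $n$ be sufficiently large, $1\le m\le2n/3$, and $1\le k\le n/\log^3n$. There are a norm and a randomized opponent in the $(m,k)$-game with the following property. The opponent draws a vector $z$ with $\|z\|\le1$ before the play. Against any strategy, with probability at least $9/10$, every reply $u$ satisfies

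$$\langle u,z\rangle\ge\frac1C\min\Big\{1,\frac n{k\sqrt m\,\log^2n}\Big\}.\tag{11}$$

This remains true if the player may name up to $n$ subspaces in each round and receives a reply to each.

**Proof:** Let $D=\max\{\lfloor3m/2\rfloor,\lceil\log^3n\rceil\}$. Form $b=\lfloor n/D\rfloor$ disjoint blocks of $D$ coordinates, and place a copy of the vectors of Lemma 5 in each. Assign the rounds to the blocks, with at most $h=\lceil k/b\rceil\le1+2kD/n$ rounds per block. Setting $L=1+\eta h$, we have

$$L\le C\Big(1+\frac{k\sqrt m\log^2n}{n}\Big),\qquad h\eta^2\le\frac C{\log^2n}.\tag{12}$$

On each block consider the norm

$$\max\Big\{|u|,\ \frac1L\max_{|J|\le h}\sum_{j\in J}|\langle u,v_j\rangle|\Big\}.$$

Let $\|\cdot\|_*$ be the sum of these block norms and the Euclidean norm of the remaining coordinates.

The opponent draws independent uniform indices $j_t\in\{1,\dots,N\}$ and signs $\sigma_t$, for $t=1,\dots,k$. We regard $v_{j_t}$ as lying in the block of round $t$. If the indices are distinct, let $z=L^{-1}\sum_t\sigma_tv_{j_t}$; otherwise let $z=0$. By construction, $\langle u,z\rangle\le\|u\|_*$ for all $u$, so $\|z\|\le1$.

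Given a subspace in round $t$, let $P$ project onto the vectors of the current block that are orthogonal to this subspace and to $\sum_{s<t}\sigma_sv_{j_s}$. Its rank is at least $D-m-1\ge D/4$. The reply is $u=\sigma_tPv_{j_t}$ if $j_t$ satisfies (10), and $u=0$ otherwise. By (10) and the definition of $L$, we have $\|u\|_*\le1$.

The index $j_t$ is independent of $P$, and there are at most $n^2$ replies. Hence, except with probability $2n^5/N+k^2/N$, all the indices are distinct and (10) holds for every reply. In that case,

$$L\langle u,z\rangle=|Pv_{j_t}|^2+\sum_{s>t}\sigma_s\langle u,v_{j_s}\rangle.$$

Condition on all the indices and on $\sigma_1,\dots,\sigma_t$. This fixes $u$. The last sum then has independent signs and at most $h$ nonzero terms, each of magnitude at most $\eta$. By Hoeffding's inequality and (12), it is less than $-1/20$ with probability at most $\exp(-1/(800h\eta^2))\le n^{-3}$.

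A union bound shows that, with probability at least $9/10$, all replies satisfy $\langle u,z\rangle\ge1/(20L)$. By (12), this implies (11). **Q.E.D.**

We can now prove the main result. For $\Phi=\|\cdot\|^\gamma$, let $(R^\gamma/c)\,\mathcal E(m,k)$ be the infimum of the worst-case cost error over deterministic methods that make at most $k$ calls, with free subspaces of dimension at most $m$. We write $A\lesssim B$ if $A\le C_\gamma(\log n)^{C\gamma}B$, where $C_\gamma$ depends only on $\gamma$.

**Proposition 3:** Let $\Phi=\|\cdot\|^\gamma$ with $\gamma\ge1$, and let $2\le m\le n$ and $1\le k\le n$.

(a) For every norm,

$$\mathcal E(m,k)\lesssim k^{1-\gamma}\min\Big\{1,\frac n{k\sqrt m}\Big\}^\gamma.$$

(b) For every symmetric norm,

$$\mathcal E(m,k)\lesssim k^{1-\gamma}\min\Big\{1,\frac n{km}\Big\}^{\gamma/2}.$$

Both bounds are attained by iteration (1).

(c) Suppose that $10k\le m\le n/2$. Then the reverse of (a) holds for some norm, depending on $n$, $m$, and $k$. The reverse of (b) holds for the maximum norm. For every norm, $\mathcal E(m,k)\gtrsim k^{1-3\gamma/2}$.

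**Proof:** (a), (b) Let $\kappa=\lfloor(k-1)/(2\lceil2\gamma\log_2n\rceil)\rfloor$. If $\kappa=0$, both right sides are $\gtrsim1$, and one iteration suffices.

Otherwise, let $\beta$ be the bound on $\delta(m-1,\kappa)$ from Lemma 2 or Lemma 3, and take $\delta=2\min\{1,\beta\}\ge n^{-1/2}$. Apply Prop. 1 with $\kappa$ in place of $k$. Since $\Delta_0/\epsilon=\kappa^{\gamma-1}/(4\delta)^\gamma\le n^{2\gamma}$, at most $k$ iterations are used. The error is at most $(R^\gamma/c)\kappa^{1-\gamma}(4\delta)^\gamma$, which gives the stated bounds.

(c) The last two assertions follow from Lemma 4 and Prop. 2(a). For the first, suppose that $n$ is large and $k+1\le n/\log^3n$. By (4), Lemma 6 applied to the $(m+k,k+1)$-game bounds its value from below, and Prop. 2(a) gives the result. In the remaining cases, $n/k\le C\log^3n$. The bounds in (a) and (b) then differ only by logarithmic factors, so the maximum norm serves. **Q.E.D.**

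When $m/n\le1/2$ is fixed, parts (b) and (c) show that *every* symmetric norm has the optimal rate $k^{1-3\gamma/2}$ for $k\le m/10$, up to logarithmic factors. For $\gamma=1$, the proposition also holds for exact subspace minimization of $1/(2c)$-Lipschitz functions, since the hard functions of Prop. 2 are of this type.

## 5. RANDOMIZED AND PARALLEL ALGORITHMS

The lower bounds of Prop. 3 require determinism and $k\le m/10$, because each new subgradient is made orthogonal to the earlier answers. Both restrictions can be removed for the feasibility problem that underlies cutting plane methods.

Let $X$ be an unknown closed convex set that contains a ball $\{x:\|x-x^*\|\le\epsilon\}$ with $\|x^*\|\le1$. We seek a point of $X$. A *feasibility call* at $(x,E)$ returns a point of $X\cap(x+E)$ if there is one. Otherwise it returns an arbitrary certificate of infeasibility, that is, a nonzero $g\perp E$ with $\langle g,y-x\rangle\le0$ for all $y\in X$. For $E=\{0\}$, this is the usual separation oracle.

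**Proposition 4:** There is an absolute constant $\epsilon_0>0$ with the following property. Let $n$ be sufficiently large, $m\le n/2$, and $m^{-1/2}\le\epsilon\le\epsilon_0$. Consider feasibility calls with $\dim E\le m$.

(a) For every norm, a deterministic method finds a point of $X$ with at most $Cn\log^{3/2}n/(\epsilon\sqrt m)$ calls.

(b) For some norm, every randomized method that makes at most $n$ simultaneous calls per round, and succeeds with probability at least $1/2$ on every instance, needs at least $\lfloor n/(\epsilon\sqrt m\log^3n)\rfloor$ rounds.

**Proof:** (a) By Lemma 2, there is a $k$ of the stated size with $\delta(m,k)<\epsilon$. Follow a strategy whose payoff is always below $\epsilon$. Make the calls at $x=0$, and record $u_t=-g/\|g\|_*$ as the replies. Every certificate gives $\langle u_t,x^*\rangle\ge\epsilon$. By (4), the $k$ calls cannot all return certificates.

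(b) Let $k$ be the stated number, and use Lemma 6 for the $(m+1,k)$-game. For small $\epsilon_0$ and large $n$, the right side of (11) exceeds $\epsilon$. Let $X$ be the ball of radius $\epsilon$ about $z$.

Consider a method with at most $k-1$ rounds, and fix its random choices. Treat its output as one more call, with $E=\{0\}$. For a call at $(x,E)$, let the player name $E+\operatorname{span}\{x\}$, and pass the negative of the reply $u$ to the method.

With probability at least $9/10$, every reply satisfies $\langle u,y-x\rangle>0$ for all $y\in X$. Then every $x+E$ misses $X$, and all the certificates are correct. On this event, a solver that returns $-u$ whenever it is a correct answer produces the same run, and the output is not in $X$. Averaging over the method's random choices, we obtain an instance and a solver for which the success probability is at most $1/10$. **Q.E.D.**

Thus, at fixed accuracy, solving $m$-dimensional subproblems reduces the worst-case number of rounds from about $n$ to about $n/\sqrt m$. Running up to $n$ different subproblems in parallel gives no further gain, beyond logarithmic factors.

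## 6. APPLICATION TO MULTIPLIER METHODS

Consider minimizing $h_0(z)$ subject to $h(z)\le0$, where $h=(h_1,\dots,h_n)$ and all the functions are real-valued and convex. Assume that there is a strictly feasible point, and that the set of optimal solutions is nonempty and compact. The dual function is

$$f(x)=\sup_z\{-\langle x,h(z)\rangle-h_0(z)\}\quad\text{for }x\ge0,$$

with $f(x)=\infty$ otherwise. It has a nonempty compact set of minimizers, so all the subproblems (1) have solutions.

The perturbation function $p(u)=\inf\{h_0(z):h(z)\le u\}$ is closed, and $f(x)=p^*(-x)$, where the asterisk denotes the conjugate. With $u=-g$, conditions (3) read $-y\in\partial p(u)$, $u\perp E$, and $v\in\partial\Phi^*(cu)$. These are the optimality conditions of the problem

$$\text{minimize}\quad h_0(z)+\langle x,u\rangle+\frac1c\Phi^*(cu)\qquad\text{subject to}\quad h(z)\le u,\quad u\perp E.\tag{13}$$

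When $E$ is a coordinate subspace, (13) keeps some constraints explicit and penalizes the rest, as in [BeT94, Section 5]. For general $E$, it imposes at most $m$ linear equations on the constraint violations. Proposition 1 and Prop. 3(a),(b) apply to the dual costs of this multiplier method. The acceleration comes from requiring suitable linear combinations of the violations to vanish, which keeps the remaining violation from concentrating in a few unfavorable directions.

Two questions are not settled here. We do not know whether (2) remains optimal for randomized methods, or when $k$ is much larger than $m$. We have also not bounded the work needed to construct the free subspaces, which for a general norm involves Fact A and the computation of Steiner points.
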